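# Fixed-center spherical separation with a nearly optimal number of kernel evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the separation of two finite sets, with $p$ points in all, by a sphere with a given center in the feature space of a kernel. Astorino and Gaudioso solve the resulting linear program in $O(p\log p)$ time once all distances from the center are known. When the center is a barycenter, computing these distances takes up to order $p^2$ kernel evaluations.

We give a randomized algorithm which, with probability at least $1-1/p$, returns an exact optimal dual solution and a data point on an optimal sphere. Suppose that $K(x,x)\le1$ and that, for every $\delta>0$, only $O(1+p\delta^\gamma)$ squared distances are within $\delta$ of the optimal squared radius, where $0\le\gamma\le2$. Then the total time, counting each kernel evaluation as one operation, is $O(p^{4/(2+\gamma)}\log^4p)$. For $\gamma=1$ the exponent is $4/3$.

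For algorithms which access the data only through entries of the kernel matrix, we prove that these exponents are optimal. The same holds for general bounds on the number of points near the sphere.

**Keywords:** Classification, Spherical separation, Kernel methods, Query complexity.

## 1 Introduction

A binary classifier can be built by placing a sphere so that most samples of one class fall inside it and most samples of the other fall outside. With a kernel, the sphere lies in a feature space, and its trace in the input space can be a very general surface.

Astorino and Gaudioso [2, 3] proposed to fix the center and to minimize the squared radius plus a multiple of the classification error. Their main result, Theorem 4.1 of [2], gives an optimal solution of the dual linear program after the distances from the center have been sorted. Later work treats free centers [4], margins [5] and infinitely far centers [6].

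In the kernel experiments of [2] the center is the barycenter of one class in the feature space. Each distance then involves a sum over that class. For classes of comparable size the whole method takes $\Theta(p^2)$ time, although the linear program takes only $O(p\log p)$.

Our aim is to reach the conclusion of that theorem without computing most coefficients of the program. We allow any positive semidefinite kernel, scaled so that $K(x,x)\le1$, and any center given as a convex combination of the mapped data. Let $N(\delta)$ count the squared distances within $\delta$ of the optimal squared radius, and put

$$\Phi(N)=\sup_{\delta>0}\ \min\Big\{pN(\delta),\ \frac1{\delta^2}+\frac{N(\delta)}{\delta}\Big\}.\tag{1}$$

We prove three results.

- With probability at least $1-1/p$, an exact optimal dual solution and the exact classification rule are found in $O(\min\{p^2,\Phi(N)\log^4p\})$ time. The algorithm does not need to know $N$.
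- Consider all instances with $N\le\nu$, for a nondecreasing integer function $3\le\nu\le p$ with $\nu(1/100)=p$. Any algorithm which sees the data only through the kernel matrix needs $\Omega(\Phi(\nu))$ of its entries.
- For independent samples satisfying a bounded density condition, with the center at the barycenter of a class of size $\Omega(p)$, the expected time is $O(p^{4/3}\log^4p)$.

The algorithm combines two known tools. The first is the compression of kernel means by the self-balancing walk of Alweiss, Liu and Sawhney [1], as developed by Dwivedi and Mackey [11] and by Shetty, Dwivedi and Mackey [15]. The second is adaptive elimination, used for medoids by Bagaria et al. [7] and for kernel density thresholds by Gan and Bailis [13].

Neither tool, applied directly, reaches the optimal exponent. Ignore logarithms and suppose $N(\delta)=O(1+p\delta)$. Adaptive random sampling spends $\min\{p,\delta^{-2}\}$ evaluations on a point whose squared distance is $\delta$ away from the threshold, which adds up to $p^{3/2}$. A single compression to $s$ points, followed by exact evaluation of the doubtful points, costs $ps+p^2/s$, again at best $p^{3/2}$. We show that the right exponent is $4/3$.

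The closest lower bounds we know are those of Cesa-Bianchi, Mansour and Shamir [10] and of Fernández, Woodruff and Yasuda [12] for other kernel problems. We borrow their idea of hiding clusters in the kernel matrix. Here the cluster sizes may differ only by about their square root, and a single output bit has to be hard to find. Methods which read the coordinates, such as the fast Gauss transform in low dimension [14], are outside the scope of our lower bound.

Section 2 formulates the problem, and Section 3 shows how to approximate the center. Section 4 contains the algorithm and Section 5 the lower bound. Random datasets are treated in Section 6.

We write $\langle\cdot,\cdot\rangle$ for the inner product and $u_+=\max\{0,u\}$. Arithmetic operations, comparisons, kernel evaluations and tosses of a biased coin have unit cost.

## 2 The problem

Let $\mathcal A=\{a_1,\dots,a_m\}$ and $\mathcal B=\{b_1,\dots,b_k\}$ be disjoint and nonempty. Put $\mathcal X=\mathcal A\cup\mathcal B$ and $p=m+k$. Let $K(x,y)=\langle\phi(x),\phi(y)\rangle$, with $K(x,x)\le1$ on $\mathcal X$. The center is

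$$\phi_0=\sum_{x\in\mathcal X}\lambda_x\phi(x),\qquad \lambda_x\ge0,\quad\sum_x\lambda_x=1,$$

where the $\lambda_x$ are given. Set $v(x)=\|\phi(x)-\phi_0\|^2\in[0,4]$, $c_i=v(a_i)$ and $d_l=v(b_l)$.

As in [2] we take $C>1/m$. The squared radius $z$ solves

$$\min_{z\ge0}\ f(z)=z+C\sum_{i=1}^m(c_i-z)_++C\sum_{l=1}^k(z-d_l)_+ .\tag{2}$$

The dual program, numbered (11) and (18) in [2], is

$$\max\Big\{\sum_ic_i\alpha_i-\sum_ld_l\beta_l\ :\ \sum_i\alpha_i-\sum_l\beta_l=1,\quad0\le\alpha_i,\beta_l\le C\Big\}.\tag{3}$$

Scaling $K$ does not change the solutions of (3).

**Proposition 2.1** *Order $\mathcal X$ by nondecreasing $v$, breaking ties by index. Let $x^*$ be the point in position $t=m-\lfloor1/C\rfloor$. Put*

$$y_x=\begin{cases}C&\text{if $x$ precedes }x^*,\\ C(\lfloor1/C\rfloor+1)-1&\text{if }x=x^*,\\0&\text{otherwise.}\end{cases}$$

*Then $z^*=v(x^*)$ solves (2), and $\alpha_i=C-y_{a_i}$, $\beta_l=y_{b_l}$ solves (3).*

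*If $C=2$ and no other point has $v(x)=z^*$, both solutions are unique, and $x^*$ is the only point whose multiplier equals $1$.*

**Proof** In the variables $y$, the constraints of (3) read $0\le y_x\le C$ and $\sum_xy_x=Cm-1$. The stated vector satisfies them. For every $z$ and every feasible $y$,

$$f(z)=C\sum_ic_i-(Cm-1)z+C\sum_{x\in\mathcal X}(z-v(x))_+\ \ge\ C\sum_ic_i-\sum_xy_xv(x),$$

because $C(z-v(x))_+\ge y_x(z-v(x))$. The right side is the objective of (3). The stated pair gives equality in each term, so it is optimal, and every optimal pair must give equality in each term.

For $C=2$ we have $y_{x^*}=1$, which forces $z=z^*$. This determines $y_x\in\{0,2\}$ at all other points, and the equality constraint determines $y_{x^*}$. $\square$

Thus (3) is a continuous knapsack problem. When the distances are known, linear-time selection [9] solves it in $O(p)$ time, as is standard [8].

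The order in Proposition 2.1 is also the order of the *scores*

$$\psi(x)=v(x)-\|\phi_0\|^2=K(x,x)-2\sum_{x'\in\mathcal X}\lambda_{x'}K(x,x').$$

One score costs $O(p)$ operations. A new point $x$ lies strictly inside the optimal sphere exactly when $\psi(x)<\psi(x^*)$. We shall compute $(\alpha,\beta)$, $x^*$ and $\psi(x^*)$. The radius is then specified by the point $x^*$. We do not compute its numerical value, since the constant $\|\phi_0\|^2$ cancels from the classification rule.

Call $|v(x)-z^*|$ the *gap* of $x$, so that $N(\delta)$ is the number of points with gap at most $\delta$. Since $1\le N\le p$, definition (1) gives $p\le\Phi(N)\le p^2$.

**Proposition 2.2** *Let $0\le\gamma\le2$ and $L\ge1$. If*

$$N(\delta)\le L(1+p\delta^\gamma)\qquad\text{for all }\delta>0,\tag{4}$$

*then $\Phi(N)=O(Lp^{4/(2+\gamma)})$.*

**Proof** Put $\delta_0=p^{-2/(2+\gamma)}$. Then $\delta_0\ge1/p$, $p\delta_0^\gamma\ge1$ and $p^2\delta_0^\gamma=\delta_0^{-2}=p^{4/(2+\gamma)}$.

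For $\delta\le\delta_0$ we have $pN(\delta)\le2L\delta_0^{-2}$. For $\delta\ge\delta_0$ it suffices to bound $N(\delta)/\delta$. On $[\delta_0,1]$ this is at most $2Lp\delta^{\gamma-1}$, a monotone function whose values at both endpoints are at most $2L\delta_0^{-2}$. For $\delta\ge1$ it is at most $p$. $\square$

## 3 Approximating the center

The constructions of this section come from [1, 11, 15]. We include proofs of the forms we need.

Fix $\kappa\ge4$. A *halving* takes vectors $\xi_1,\dots,\xi_g$ of norm at most one, with $g$ even, and keeps half of them. Set $w_0=0$ and, for $i=1,\dots,g/2$, compute

$$u_i=\xi_{2i-1}-\xi_{2i},\qquad\theta_i=-\langle w_{i-1},u_i\rangle/\kappa.$$

If $|\theta_i|>1$, the halving *fails*. Otherwise draw $\epsilon_i\in\{-1,1\}$ with mean $\theta_i$. Keep $\xi_{2i-1}$ if $\epsilon_i=1$ and $\xi_{2i}$ if not, and set $w_i=w_{i-1}+\epsilon_iu_i$.

The final vector $w$ is twice the sum of the kept vectors minus the sum of all vectors. The procedure uses $O(g^2)$ operations and inner products of input vectors.

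**Proposition 3.1** *A halving fails with probability at most $ge^{-\kappa/8}$. For every vector $\zeta$,*

$$\mathbb E\big[\mathbf 1_{\text{no failure}}\,e^{\langle w,\zeta\rangle}\big]\le e^{\kappa\|\zeta\|^2/2}.$$

**Proof** Let $E_i$ be the event that the first $i$ steps do not fail. We prove the inequality for $E_i$ and $w_i$ by induction, the case $i=0$ being clear. Put $\zeta'=\zeta-\langle u_i,\zeta\rangle u_i/\kappa$. Hoeffding's lemma, applied to $\epsilon_i$ given the past, yields

$$\mathbb E\big[\mathbf 1_{E_i}e^{\langle w_i,\zeta\rangle}\big]\le e^{\langle u_i,\zeta\rangle^2/2}\,\mathbb E\big[\mathbf 1_{E_{i-1}}e^{\langle w_{i-1},\zeta'\rangle}\big]\le e^{(\langle u_i,\zeta\rangle^2+\kappa\|\zeta'\|^2)/2}.$$

Since $\|u_i\|^2\le4\le\kappa$, we have $\kappa\|\zeta'\|^2\le\kappa\|\zeta\|^2-\langle u_i,\zeta\rangle^2$. This completes the induction.

By Markov's inequality with $\zeta=\pm u_i/4$, the first failure occurs at step $i$ with probability at most $2e^{-\kappa/8}$. There are $g/2$ steps. $\square$

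Let $M=2^J$ satisfy $2p\le M<4p$, and set

$$\kappa=8\lceil\ln(10p^2J)\rceil,\qquad\Lambda=4\kappa\lceil\sqrt J\rceil=O(\log^{3/2}p).$$

**Proposition 3.2** *Let $s$ be a power of two with $2\le s\le M$. There is a procedure, running in $O(p+Js^2)$ time, which with probability at least $1-1/(pJ)$ returns a linear combination $\tilde\phi$ of at most $s$ mapped data points such that*

$$2\,|\langle\tilde\phi-\phi_0,\phi(x)\rangle|\le\Lambda/s\qquad\text{for all }x\in\mathcal X.\tag{5}$$

**Proof** For each $x$ with $\lambda_x>0$, split $p\lambda_x\phi(x)$ into $\lceil p\lambda_x\rceil$ equal vectors. This gives at most $2p$ vectors of norm at most one. Add zero vectors to obtain a list of length $M$.

With a list of length $\ell$ we associate its sum multiplied by $M/(p\ell)$. Initially this is $\phi_0$. While $\ell>s$, divide the list into blocks of size $g=\max\{2,s^2/\ell\}$, which is a power of two dividing $\ell$, and halve the blocks independently. Let $\tilde\phi$ be the vector associated with the last list.

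A stage costs $O(\ell g)=O(\ell+s^2)$, and there are at most $J$ stages. This proves the time bound. The probability that some halving fails is at most $2Me^{-\kappa/8}$.

A stage changes the associated vector by $M/(p\ell)$ times the sum of the $\ell/g$ vectors $w$. Moreover,

$$\frac\ell g\Big(\frac M{p\ell}\Big)^2\le\frac{16}{\ell g}\le\frac{16}{s^2}.$$

Applying Proposition 3.1 conditionally at each stage, we obtain

$$\mathbb E\big[\mathbf 1_{\text{no failure}}\,e^{\langle\tilde\phi-\phi_0,\zeta\rangle}\big]\le e^{8\kappa J\|\zeta\|^2/s^2}.$$

Hence the probability that no halving fails and (5) is violated at a given $x$ is at most $2\exp(-\Lambda^2/(128\kappa J))\le2e^{-\kappa/8}$. Altogether the probability of an unfavorable outcome is at most $10pe^{-\kappa/8}\le1/(pJ)$. $\square$

## 4 The algorithm

We maintain a set $I$ of points placed before $x^*$ and a set $U$ of undecided points. The center is approximated more and more accurately, until a further approximation would cost about as much as evaluating the remaining scores exactly.

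**Algorithm 1**

**Initialization.** Set $I=\emptyset$, $U=\mathcal X$, $s=2$ and $t=m-\lfloor1/C\rfloor$.

**Step 1.** If $s^2\ge p|U|$, go to Step 4.

**Step 2.** Construct $\tilde\phi$ by Proposition 3.2. For each $x\in U$ compute $\tilde\psi(x)=K(x,x)-2\langle\tilde\phi,\phi(x)\rangle$. Select the $(t-|I|)$-th smallest of these values and call it $\tilde z$.

**Step 3.** Move from $U$ to $I$ the points with $\tilde\psi(x)<\tilde z-2\Lambda/s$. Delete from $U$ the points with $\tilde\psi(x)>\tilde z+2\Lambda/s$. Double $s$ and return to Step 1.

**Step 4.** Compute $\psi$ exactly on $U$. Select the point in position $t-|I|$ of $U$, breaking ties by index, and add its predecessors in $U$ to $I$. Return this point, its score, and the multipliers of Proposition 2.1 with $I$ as the set of preceding points.

**Safeguard.** If a halving fails, or if $p^2$ operations have been spent before Step 4, reset $I=\emptyset$, $U=\mathcal X$ and go to Step 4.

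**Theorem 4.1** *For every instance of Section 2, Algorithm 1 stops within $O(p^2)$ operations. With probability at least $1-1/p$, it returns $x^*$, $\psi(x^*)$ and an optimal solution of (3) within $O(\Phi(N)\log^4p)$ operations. Under (4) the latter bound is $O(Lp^{4/(2+\gamma)}\log^4p)$.*

**Proof** The first claim follows from the safeguard. Step 2 is entered only when $s^2<p|U|\le p^2$. So $s<p$ there, and the step is executed at most $J$ times. With probability at least $1-1/p$, no halving fails and (5) holds each time. Assume this event.

If the safeguard is triggered by the operation count, the answer is exact and the cost is within a constant factor of the work already done. We may therefore analyze the algorithm without it.

We claim that $x^*$ stays in $U$, that all points of $I$ precede it, and that all deleted points follow it. Suppose this holds before Step 2, and put $\varepsilon=\Lambda/s$. Then $x^*$ has position $t-|I|$ in $U$. Changing every value by at most $\varepsilon$ changes an order statistic by at most $\varepsilon$, so

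$$|\tilde z-\psi(x^*)|\le\varepsilon.$$

A point moved to $I$ has $\psi(x)<\tilde z-\varepsilon\le\psi(x^*)$. Symmetrically, a deleted point has $\psi(x)>\psi(x^*)$. This proves the claim, and Proposition 2.1 shows that the output is correct.

A point surviving Step 3 has gap at most $4\varepsilon$. Consequently, at every visit to Step 1,

$$|U|\le N(\delta),\qquad\text{where }\delta=8\Lambda/s.$$

This also holds at the first visit, because no gap exceeds $4$.

If Step 2 follows, then $s^2<p|U|$ and $s<p$. Therefore

$$s^2+s|U|\le\min\Big\{2pN(\delta),\ 64\Lambda^2\Big(\frac1{\delta^2}+\frac{N(\delta)}\delta\Big)\Big\}\le64\Lambda^2\Phi(N).$$

Steps 2 and 3 cost $O(p+Js^2+s|U|)$. There are at most $J$ iterations, the terms $s^2$ grow geometrically, and $p\le\Phi(N)$. Their total cost is thus $O(J\Lambda^2\Phi(N))$.

Step 4 costs $O(p|U|)$, and on entering it we have

$$p|U|\le\min\{pN(\delta),s^2\}\le64\Lambda^2\Phi(N).$$

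Since $J\Lambda^2=O(\log^4p)$, the time bound follows. The last claim is Proposition 2.2. $\square$

## 5 A lower bound

In this section an algorithm knows the labels and accesses the data only by reading entries $K(x,x')$ with $x,x'\in\mathcal X$. All other computation is free. It *succeeds* if it returns either an optimal solution of (3) or a data point on an optimal sphere.

**Theorem 5.1** *Let $p$ exceed a suitable absolute constant, let $q$ be an integer with $3\le q\le p$, and let $0<\delta\le1/100$. There is a family of instances with $p$ distinct points, a Gaussian kernel, $C=2$, and center at the barycenter of $\phi(\mathcal A)$, with the following properties.*

*i) In each instance one point has gap zero, all the others have gap at least $\delta$, and at most $q$ points have gap below $1/50$.*

*ii) A randomized algorithm which succeeds with probability at least $2/3$ on each instance reads, in the worst case,*

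$$\Omega\big(\min\{pq,\ \delta^{-2}+q/\delta\}\big)$$

*entries. The implied constant is absolute.*

**Proof** Replacing $\delta$ by $\max\{\delta,(pq)^{-1/2}\}$ leaves the minimum unchanged. So we assume $\delta\ge(pq)^{-1/2}\ge1/p$. It suffices to prove the bound $\Omega(q/\delta)$ in general and the bound $\Omega(\delta^{-2})$ when $q\delta\le1/500$. Both use the same construction.

*The construction.* Each point $x$ has a type $\tau(x)$ and a weight $\omega_x\in(0,1)$. A type is *private* if only one point has it. Using mutually orthonormal vectors $e_j$ and $e'_x$, place $x$ at

$$e_{\tau(x)}/\sqrt2+\sqrt{\log_2(1/\omega_x)}\;e'_x.$$

For $K(x,x')=2^{-\|x-x'\|^2}$ and $x\ne x'$, the entry $K(x,x')$ equals $\omega_x\omega_{x'}$ if the types agree, and half of this otherwise. The weights will be fixed within each family. Reading an entry thus amounts to asking whether two points have the same type.

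The set $\mathcal A$ consists of $m_0$ *main* points of weight $1/2$, where $p/4\le m_0\le p/2$, and $\rho+2\le m_0$ *remote* points. Remote points have weight $1/8$ and private types. Let $n_j$ be the number of main points of type $j$. We require $n_j\le5m_0/8$. Put

$$W=\sum_{a\in\mathcal A}\omega_a\ge m_0/2\ge m/4.$$

The set $\mathcal B$ consists of $r\le q-2$ *test* points of weight $1/4$, two *markers* $b^-,b^+$, and enough remote points to bring the total to $p$. The markers have private types and weights $1/4+n^\pm/(8W)$, for parameters $0\le n^-<n^+\le5m_0/8$.

Write $S(x)=\sum_{a\in\mathcal A}K(x,a)$, so that $\psi(x)=1-2S(x)/m$. We have

$$\begin{array}{ll}
S(x)\ge W/4&\text{for a main point},\\
S(x)=W/8+n_j/16&\text{for a test point of type }j,\\
S(b^\pm)=W/8+n^\pm/16,&\\
S(x)\le1+W/16&\text{for a remote point}.
\end{array}$$

For test points and markers, $S$ lies in $[W/8,13W/64]$. For large $p$, their scores therefore differ by at least $1/50$ from those of all main and remote points.

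In both families there will be a bit $\sigma\in\{0,1\}$ such that exactly $\rho+\sigma$ test points have $n_j\ge n^++8m\delta$, and the others have $n_j\le n^--8m\delta$. We shall also have $n^+-n^-\ge8m\delta$.

The order by distance then begins with the $m_0$ main points, followed by $\rho+\sigma$ test points, $b^+$ and $b^-$. Since $t=m=m_0+\rho+2$, we get $x^*=b^+$ if $\sigma=1$ and $x^*=b^-$ if $\sigma=0$. Property i) follows. By Proposition 2.1, either kind of successful output determines $\sigma$.

*The bound $\Omega(q/\delta)$.* Take $\rho=0$ and

$$R=\lfloor1/(48\delta)\rfloor\ge2,\qquad\bar n=\lfloor p/(2R)\rfloor,\qquad r=\min\{q-2,\lfloor p/4\rfloor\}.$$

The main points form $R$ fixed types of size $\bar n$. Put $n^-=\bar n/3$ and $n^+=2\bar n/3$. Since $m\le2R\bar n$, we have $8m\delta\le\bar n/3$, as required.

In the base instance all test points have private types, and $\sigma=0$. Giving one test point one of the $R$ main types produces an instance with $\sigma=1$. These $rR$ modifications affect pairwise disjoint sets of entries. On the base instance, the algorithm must read an entry of each set with probability at least $1/3$. Its expected number of queries is therefore at least $rR/3=\Omega(q/\delta)$.

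*The bound $\Omega(\delta^{-2})$.* Let $q\delta\le1/500$. Let $r=2\rho+1$ be the largest odd integer not exceeding $q-2$, so that $q/4\le r\le q\le p/500$. Set

$$\bar n=\lfloor p/(4r)\rfloor,\qquad m_0=2r\bar n,\qquad h=\lceil12p\delta\rceil,\qquad n^\pm=\bar n\pm h/3.$$

Our assumptions give

$$r\bar n\ge p/8,\qquad h\le13p\delta\le\bar n/4,\qquad h^2\ge p/q\ge\bar n.\tag{6}$$

There are $r$ *visible* types, each containing one fixed test point, and $r$ *hidden* types, containing none. A *heavy* type has $\bar n+h$ main points and a *light* type has $\bar n-h$. We draw an instance as follows, all choices being uniform.

1. Choose a visible type $j$ and a hidden type $j'$.
2. Make $\rho$ of the other visible types and $\rho$ of the other hidden types heavy, and the rest of these types light.
3. Choose $\sigma$. If $\sigma=1$, make $j$ heavy and $j'$ light. Otherwise do the reverse.
4. Choose an assignment $\tau$ of the main points with these sizes.

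Since $2h/3\ge8m\delta$, all requirements of the construction hold. Put

$$u=\frac{\bar n^2}{200h^2}\le\frac{\bar n}{200},\qquad Q=\frac{r^2u}{20000}.$$

By (6), $Q=\Omega(\delta^{-2})$. After fixing the random choices of the algorithm, it suffices to show that a deterministic algorithm with at most $Q$ queries finds $\sigma$ with probability below $2/3$.

Call an answer *positive* if the types agree. We may assume that no query concerns a diagonal entry or two points already connected by positive answers. The positive answers then form a forest.

We first show that there are few positive answers. Let $D=\lceil125Q/r\rceil$, which is at most $m_0/4$ for large $p$. The run up to the $D$-th positive answer is determined by the positions of the first $D$ positive answers. There are at most $(eQ/D)^D$ choices of positions. Each specifies a forest with $D$ edges whose endpoints must agree in type.

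Fix such a forest. Agreement is impossible if a tree with an edge contains a point of private type or two test points. Otherwise root each tree at its test point, if it has one, and arbitrarily if not. Condition on the sizes, and expose the types of the at most $2D$ main points involved, parents first. Each child agrees with its parent with conditional probability at most

$$\frac{\bar n+h}{m_0-2D}\le\frac5{4r}.$$

It follows that

$$\Pr(\text{at least $D$ positive answers})\le\Big(\frac{5eQ}{4rD}\Big)^D\le\frac e{100}<0.03.\tag{7}$$

Next let $T$ be the set of the $2\bar n$ main points of type $j$ or $j'$. Call a query *internal* if both its points have types in $\{j,j'\}$. Let $Z$ be the number of points of $T$ occurring in internal queries.

The assignment $\tau$ determines both the run and $\sigma$. Given $\tau$, the pair $(j,j')$ is uniform on a product of two sets of size $\rho+1\ge r/2$. For $\sigma=1$ these are the heavy visible types and the light hidden types, and for $\sigma=0$ the roles of heavy and light are exchanged. A negative query is therefore internal with conditional probability at most $4/r^2$, and a positive query with conditional probability at most $2/r$. For every $\tau$ producing fewer than $D$ positive answers,

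$$\mathbb E[Z\mid\tau]\le2\Big(\frac{4Q}{r^2}+\frac{125Q}r\cdot\frac2r\Big)=\frac{508Q}{r^2}<0.03\,u.$$

Markov's inequality and (7) give

$$\Pr(Z>u)<0.06.\tag{8}$$

Finally, consider an observer who is told $j$, $j'$, $T$ and all types outside $T$. This information is independent of $\sigma$ and answers every query which is not internal. The observer simulates the algorithm, inspecting the type of a point of $T$ when it first occurs in an internal query. If more than $u$ inspections would be needed, the observer stops and guesses. We may assume that exactly $\lfloor u\rfloor$ inspections are made, by adding unused ones.

The assignment on $T$ is uniform given the sizes. Hence the inspected types form a sample without replacement, even though the points are chosen adaptively. Suppose that $i<u$ inspections have shown the type $j$ exactly $i'$ times. The next one shows $j$ with probability

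$$P_1=\frac{\bar n+h-i'}{2\bar n-i}\quad\text{if }\sigma=1,\qquad P_0=\frac{\bar n-h-i'}{2\bar n-i}\quad\text{if }\sigma=0.$$

Both numbers lie in $[1/4,3/4]$, and they differ by at most $8h/(7\bar n)$. The relative entropy of this step is at most

$$\frac{(P_1-P_0)^2}{P_0(1-P_0)}\le\frac{7h^2}{\bar n^2}.$$

By the chain rule, the two laws of the whole sample have relative entropy at most $7/200$. By Pinsker's inequality, their total variation distance is below $0.14$. So the observer finds $\sigma$ with probability below $0.57$. By (8), the algorithm finds it with probability below $0.63<2/3$. $\square$

**Corollary 5.2** *Let $p$ be sufficiently large. Consider the worst-case number of kernel entries needed for success with probability $2/3$.*

*i) Let $\nu:(0,\infty)\to\{3,\dots,p\}$ be nondecreasing, with $\nu(1/100)=p$. On the instances with $N\le\nu$, this number is $\Omega(\Phi(\nu))$ and $O(\Phi(\nu)\log^4p)$.*

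*ii) Fix $0\le\gamma\le2$ and $L\ge10^4$. On the instances satisfying (4), it is $\Omega(p^{4/(2+\gamma)})$ and $O(p^{4/(2+\gamma)}\log^4p)$. With no condition on the gaps it is $\Theta(p^2)$.*

**Proof** The upper bounds follow by stopping Algorithm 1 at the time limit of Theorem 4.1.

For $\delta\le1/100$, the instances of Theorem 5.1 with $q=\nu(\delta)$ satisfy $N\le\nu$. Values $\delta>1/100$ do not increase the supremum defining $\Phi(\nu)$. This proves i).

For ii), take $\nu(\delta)=\min\{p,\lfloor L(1+p\delta^\gamma)\rfloor\}$ and evaluate the minimum in (1) at $\delta=p^{-2/(2+\gamma)}$. For $\gamma=0$, condition (4) imposes no restriction. $\square$

## 6 Random datasets

By Corollary 5.2, a subquadratic bound in the model of Section 5 requires some condition on the instance. We conclude by showing that the case $\gamma=1$ arises under independent sampling.

**Proposition 6.1** *Draw the points of $\mathcal A$ and $\mathcal B$ independently from two fixed distributions, with $K(x,x)\le1$ almost surely and $m=\Omega(p)$. Let $\phi_0$ be the barycenter of $\phi(\mathcal A)$, and put $\bar\phi=\mathbb E\phi(a_1)$.*

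*Suppose there are constants $L,\eta>0$ such that, whenever $\|\phi'-\bar\phi\|\le\eta$, the variable $\|\phi(x)-\phi'\|^2$ has density at most $L$ under both distributions. Then, for every $C>1/m$ chosen independently of the data, the expected time of Algorithm 1 is $O(p^{4/3}\log^4p)$.*

**Proof** Fix one of the sample points $x$. Put $\phi'=\phi_0$ if $x\in\mathcal B$, and $\phi'=\phi_0+(\bar\phi-\phi(x))/m$ if $x\in\mathcal A$. Then $\phi'$ depends only on the other points. The squared distances $v'$ from $\phi'$ satisfy $|v-v'|\le8/m$ on $\mathcal X$. Also $\mathbb E\|\phi'-\bar\phi\|^2\le1/m$, so $\|\phi'-\bar\phi\|>\eta$ has probability at most $1/(m\eta^2)$.

If $x\ne x^*$, then $z^*$ is the $(t-1)$-th or the $t$-th smallest value of $v$ on $\mathcal X\setminus\{x\}$. The corresponding order statistics of $v'$ depend only on the other points. A gap of at most $\delta$ thus forces $v'(x)$ into one of at most two intervals of length $2\delta+32/m$, determined by the other points. Summing over $x$ gives

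$$\mathbb EN(\delta)\le1+p\Big(4L\delta+\frac{64L}m+\frac1{m\eta^2}\Big)=O(1+p\delta).$$

With $\delta_0=p^{-2/3}$, the monotonicity of $N$ yields

$$\Phi(N)\le pN(\delta_0)+\delta_0^{-2}+p+\sum_{i\ge0:\ 2^i\delta_0\le1}\frac{N(2^{i+1}\delta_0)}{2^i\delta_0}.$$

The sum has $O(\log p)$ terms, each of expectation $O(p)$. Hence $\mathbb E\Phi(N)=O(p^{4/3})$. Now apply Theorem 4.1, whose exceptional event contributes only $O(p^2/p)$ to the expected time. $\square$
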